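# Sharp Limits on the Advantage of Convex Storage Functions in Discrete-Time Stochastic $H_\infty$ Theory with Linear Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a bounded real lemma can gain by using convex storage functions in place of quadratic ones. The systems have $n$ states, a mean-square stable linear drift with multiplicative noise, an output measured by a seminorm, and a disturbance channel that varies arbitrarily in a bounded set. Convex storage functions give the worst-case gain exactly. The supremum of their advantage over quadratic ones is a factor $n$, while for the convex test of Lin, Zhang, Zhang and Chen it is $\sqrt n$. For Euclidean outputs these factors are $\sqrt n$ and $1$. No test that knows the noise only through its moments has a better worst-case ratio than the quadratic test. Without noise and with Euclidean output, the factor is asymptotic to $\sqrt{n/(2\ln n)}$, and approximating the gain within any constant is NP-hard.

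## 1. Introduction

Since the work of Willems [2], gain bounds have been proved by exhibiting a storage function. Quadratic storage functions are exact for linear systems, also in the presence of multiplicative noise [3]. For nonlinear discrete-time stochastic systems, the criterion of Berman and Shaked [4] contains a supremum of an expectation and is usually applied with a quadratic function.

Lin, Zhang, Zhang and Chen [1] pointed out that this choice is conservative. For the system $x_{k+1}=f(x_k,\omega_k)+g(x_k,\omega_k)v_k$, $z_k=m(x_k)$, they proved that the gain is at most $\gamma$ if a convex $V\ge0$ with $V(0)=0$ and a number $\beta>1$ satisfy, for all $x$ and $v$,
$$\tfrac1\beta\,\mathbb E V(\beta f(x,\omega))-V(x)+|m(x)|^2\le0,\tag{1}$$
$$\tfrac{\beta-1}{\beta}\,\mathbb E V\big(\tfrac{\beta}{\beta-1}g(x,\omega)v\big)\le\gamma^2|v|^2.\tag{2}$$
This raises three questions.

- How much can convex functions improve on quadratic ones, and how much of that can (1)–(2) deliver?
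- Could the same improvement be obtained from the moments of the noise alone?
- Can the best convex bound be computed efficiently?

We answer them for the system
$$x_{k+1}=A(\omega_k)x_k+g(\theta_k,\omega_k)v_k,\qquad z_k=m(x_k),\qquad x_0=0\in\mathbb R^n,\tag{3}$$
where the drift is mean-square stable, $g$ is bounded in mean square, and $|m(\cdot)|$ is a seminorm. Its gain $\Gamma$ is the worst case over all adapted parameters $\theta_k$.

The model of [1] is the choice $\theta_k=x_k$. Condition (2) depends only on the range of $x\mapsto g(x,\cdot)$, so (1)–(2) in fact bounds $\Gamma$. Our comparisons with the true gain refer to $\Gamma$, which may exceed the gain for one particular rule $\theta_k=x_k$. The estimates in our stochastic examples hold in both readings.

Let $\Gamma_q$ be the best level certified by a quadratic storage function, and $\Gamma_s$ the best level certified by the separated test (1)–(2). We obtain the following suprema over $n$-state systems with $\Gamma>0$. The last row holds up to factors $1+o(1)$.

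| | seminorm output | Euclidean output |
|---|---|---|
| $\Gamma_q/\Gamma$ | $n$ | $\sqrt n$ |
| $\Gamma_q/\Gamma_s$ | $\sqrt n$ | $1$ |
| $\Gamma_q/\Gamma$ without noise | between $\frac{n}{2\ln n}$ and $\frac{n}{\sqrt{2\ln n}}$ | $\sqrt{\frac{n}{2\ln n}}$ |

One family with a single scalar noise satisfies $\Gamma:\Gamma_s:\Gamma_q\to1:\sqrt n:n$. The second question has a negative answer, and so does the third unless P = NP. We also show that $\sqrt n$ is the sharp order of the advantage over linear feedback that the design of [1] can certify, when the drift is linear and the control penalty is Euclidean.

The closest earlier work concerns deterministic switched systems. Hirata and Hespanha [5] studied gains and non-quadratic storage functions under a switching input matrix. Lee and Dullerud [6] gave a convergent hierarchy of path-dependent quadratic tests. For stability, quadratic functions estimate the joint spectral radius within a factor $\sqrt n$ [7, 8], and convex polynomial Lyapunov functions are treated in [9].

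When $g$ does not depend on the noise, the upper bounds in the first row follow routinely from John's theorem, as in [7, 8]. Noise-dependent channels lie in an infinite-dimensional space and need a different argument. We are not aware of earlier sharp constants for the gain.

Section 2 gives definitions and two lemmas. Section 3 proves the upper bounds, and Section 4 treats state feedback. Section 5 contains the examples that give the lower bounds.

**Notation.** $|x|$, $|x|_1$ and $|x|_\infty$ are the Euclidean, sum and maximum norms. We write $|x|_P^2=x^TPx$ and $x^{\otimes2}=xx^T$. $\mathcal S^n$ is the space of symmetric matrices, ordered by $\succeq$, and $S^\dagger$ is the pseudoinverse. For a random sequence, $\|v\|^2=\sum_k\mathbb E|v_k|^2$. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}0=1$.

## 2. Preliminaries

The $\omega_k$ are independent and identically distributed, and "adapted" refers to $\mathcal F_k=\sigma(\omega_0,\dots,\omega_{k-1})$. For (3) we assume:

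**(B1)** $A(\omega)$ is square integrable, and $x_{k+1}=A(\omega_k)x_k$ is exponentially stable in mean square.

**(B2)** $g$ is Borel, and $\mathbb E[g(\theta,\omega)^Tg(\theta,\omega)]$ is bounded in $\theta$.

**(B3)** $p(x):=|m(x)|$ is a seminorm.

The output is *Euclidean* if $p(x)=|Cx|$ for some matrix $C$. The system is *noise-free* if $A$ and $g$ do not depend on $\omega$. By John's theorem [10], there is always a matrix $C$ with
$$|Cx|\le p(x)\le\kappa|Cx|,\qquad \kappa=\sqrt n.\tag{4}$$
For Euclidean outputs we take $\kappa=1$.

Put $\mathcal B=\{g(\theta,\cdot)e:\ \theta\text{ arbitrary},\ |e|=1\}$. The disturbance at one step is $tb$ with $t\in\mathbb R$ and $b\in\mathcal B$, and its energy is $t^2$. The gain $\Gamma$ is the least constant with $\|z\|\le\Gamma\|v\|$ for all adapted $\theta$ and $v$.

By (B1) and Young's convolution inequality, the solution of $x_{k+1}=A(\omega_k)x_k+w_k$ with $\mathcal F_{k+1}$-measurable $w_k$ satisfies
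$$\|x\|\le c_0(|x_0|+\|w\|).\tag{5}$$
In particular, $\Gamma$ is finite.

**Definition 2.1.** A Borel function $V\ge0$ with $V(0)=0$ is a *storage function at level $\gamma$* if
$$\mathbb EV(Ax+tb)-V(x)+p(x)^2\le\gamma^2t^2\qquad(x\in\mathbb R^n,\ t\in\mathbb R,\ b\in\mathcal B).\tag{6}$$
$\Gamma_q$ is the infimum of the levels of storage functions $|x|_P^2$ with $P\succeq0$. $\Gamma_s$ is the infimum of those $\gamma$ for which (1)–(2) is solvable with $f=Ax$, where (2) is required for every $g(\theta,\cdot)$.

Summing (6) along a trajectory gives $\Gamma\le\gamma$. By convexity, (1)–(2) implies (6). Hence $\Gamma\le\min\{\Gamma_q,\Gamma_s\}$.

**Remark 2.1.** Storage functions that are $C^2$ near the origin, including polynomials, certify nothing below $\Gamma_q$. Indeed, $\varepsilon^{-2}V(\varepsilon x)$ tends to a quadratic form, which satisfies (6) by Fatou's lemma.

**Lemma 2.1.** *Let $\mathcal C\subset\mathcal S^n\times\mathbb R$ be a convex cone. Suppose that some $(D,s)\in\mathcal C$ has $D\succ0$, and that every such pair has $s\le0$. Then there is $P\succeq0$ with $\operatorname{tr}(PD)+s\le0$ on $\mathcal C$.*

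*Proof.* Separate $\mathcal C$ from the open cone $\{D\succ0,\ s>0\}$. This gives $(P,\lambda)\ne0$ with $P\succeq0$, $\lambda\ge0$ and $\operatorname{tr}(PD)+\lambda s\le0$ on $\mathcal C$. If $\lambda=0$, a pair with $D\succ0$ forces $P=0$. So $\lambda>0$, and we divide by it. ∎

The next lemma compares the 2-summing and Gaussian norms of an operator. Its order of magnitude is known in Banach space theory; see [11]. We include a proof because we need the constant.

**Lemma 2.2.** *There are numbers $K_n=(1+o(1))\,n/(2\ln n)$ with the following property. If $h$ is a seminorm on $\mathbb R^n$, $\zeta\sim N(0,M)$ and $\sum_i\lambda_i^{\otimes2}\preceq M$, then*
$$\sum_ih(\lambda_i)^2\le K_n\,\mathbb Eh(\zeta)^2.$$

*Proof.* For $n=1$ take $K_1=1$, so let $n\ge2$. Composing $h$ with $M^{1/2}$ and adding vectors, we may assume $\sum_i\lambda_i^{\otimes2}=M=I$. Write $\lambda_i=\sqrt{c_i}\,u_i$ with $|u_i|=1$. Then $\sum_ic_i=n$ and $\sum_{i,j}c_ic_j(u_i^Tu_j)^2=n$.

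Let $q=(\ln n)/n$ and define $r$ by $\mathbb P(|\zeta_1|>r)=q$, so that $r^2\sim2\ln n$. Put
$$Y=\sum_i\frac{c_i}{nq}\,\mathbf 1\{|u_i^T\zeta|>r\},\qquad\mathbb EY=1.$$
Each indicator is an even function of $u_i^T\zeta$, so its Hermite expansion has only even terms. Two of them therefore have covariance at most $q(u_i^Tu_j)^2$. Thus $\operatorname{Var}Y\le1/(nq)=1/\ln n$.

Jensen's inequality, conditionally on $u_i^T\zeta$, gives
$$\mathbb E[h(\zeta)^2Y]\ge\frac{r^2}{n}\sum_ih(\lambda_i)^2.$$
Gaussian seminorms satisfy $(\mathbb Eh(\zeta)^4)^{1/2}\le c\,\mathbb Eh(\zeta)^2$ with an absolute constant $c$ [12, Corollary 3.2]. By Cauchy–Schwarz,
$$\mathbb E[h(\zeta)^2Y]\le\big(1+c/\sqrt{\ln n}\big)\,\mathbb Eh(\zeta)^2.$$
The two estimates prove the lemma. ∎

## 3. Convex and quadratic versions of the bounded real lemma

We first check that convexity itself costs nothing. The function used is the available storage of [2].

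**Proposition 3.1.** *Under (B1)–(B3), every $\gamma>\Gamma$ admits a convex storage function with $V(cx)=c^2V(x)$ for all real $c$.*

*Proof.* For a fixed adapted pair $\sigma=(\theta,v)$ with $\|v\|<\infty$, let $J_\sigma(x)=\|z\|^2-\gamma^2\|v\|^2$, computed from the initial state $x$. The trajectory is affine in $x$, so $J_\sigma$ is convex.

Linearity and (5) give $\|z\|\le c_1|x|+\Gamma\|v\|$. Hence $J_\sigma(x)\le c_2|x|^2$ uniformly in $\sigma$. So $V=\sup_\sigma J_\sigma$ is finite, nonnegative, convex and homogeneous as stated.

Each $J_\sigma$ is continuous, so $V$ is the supremum of a sequence $J_{\sigma_1},J_{\sigma_2},\dots$. We let $\sigma_1$ have $v=0$. Apply $tb$ at time $0$, and then the time shift of whichever of $\sigma_1,\dots,\sigma_N$ is best at the resulting state. This gives
$$V(x)\ge p(x)^2-\gamma^2t^2+\mathbb E\max_{i\le N}J_{\sigma_i}(Ax+tb).$$
Monotone convergence yields (6). ∎

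A quadratic function sees only second moments, which suggests the following notion.

**Definition 3.1.** A finite family $(\xi_i,t_i,b_i)$ in $\mathbb R^n\times\mathbb R\times\mathcal B$ is *balanced* if
$$\sum_i\mathbb E(A\xi_i+t_ib_i)^{\otimes2}\succeq\sum_i\xi_i^{\otimes2}.$$

Summing (6) with $V=|x|_P^2$ over a balanced family shows that
$$\sum_ip(\xi_i)^2\le\Gamma_q^2\sum_it_i^2.\tag{7}$$
The main step is a similar bound in terms of the true gain.

**Lemma 3.1.** *Under (B1)–(B3), every balanced family satisfies*
$$\sum_ip(\xi_i)^2\le n\kappa^2\,\Gamma^2\sum_it_i^2.$$

*Proof.* Assume $\Sigma:=\sum_i\xi_i^{\otimes2}\ne0$. Take $\gamma>\Gamma$ and $V$ from Proposition 3.1. Let $\mathcal M$ be the set of finite Borel measures $\mu$ on $\mathbb R^n$ whose matrix $S_\mu=\int x^{\otimes2}d\mu$ is finite and satisfies $S_\mu\succeq\Sigma$. Put $\underline V=\inf_{\mu\in\mathcal M}\int V\,d\mu$.

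Fix $\mu\in\mathcal M$ and write $S=S_\mu$. Define $\ell_i(x)=\xi_i^TS^\dagger x$ and $d_i=\xi_i^TS^\dagger\xi_i$. Since $\xi_i$ lies in the range of $S$,
$$\int\ell_i(x)\,x\,d\mu=\xi_i,\qquad\int\ell_i^2\,d\mu=d_i,\qquad0<d:=\sum_id_i=\operatorname{tr}(S^\dagger\Sigma)\le n.\tag{8}$$
Set $\pi_i=d_i/d$. Set $s_i=n-d$ if $\xi_i\ne0$, and $s_i=n$ if $\xi_i=0$.

We apply (6) at two kinds of points:

- at $\big(\sqrt{\pi_i}\,x,\ t_i\ell_i(x)/\sqrt{\pi_i},\ b_i\big)$ for each $i$ with $\xi_i\ne0$, integrating in $x$ against $\mu$;
- at $(0,\ \sqrt{s_i}\,t_i,\ b_i)$ for every $i$.

Add all these inequalities, and let $\mu^+$ be the sum of the image measures of the successor states. By homogeneity and (8),
$$\int V\,d\mu^+-\int V\,d\mu+\int p^2\,d\mu\le n\gamma^2\sum_it_i^2.\tag{9}$$
Again by (8),
$$S_{\mu^+}=\mathbb E[ASA^T]+\sum_it_i\,\mathbb E[A\xi_ib_i^T+b_i\xi_i^TA^T]+n\sum_it_i^2\,\mathbb E\,b_i^{\otimes2}.$$
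Since $S\succeq\Sigma$ and $n\ge1$, this matrix dominates $\sum_i\mathbb E(A\xi_i+t_ib_i)^{\otimes2}\succeq\Sigma$. Hence $\mu^+\in\mathcal M$ and $\int V\,d\mu^+\ge\underline V$.

By (8), the triangle inequality and Cauchy–Schwarz, $p(\xi_i)^2\le d_i\int p^2d\mu$. So $\sum_ip(\xi_i)^2\le n\int p^2d\mu$. For a Euclidean output, $\Sigma\preceq S$ gives the same bound with $1$ in place of $n$. In both cases (9) yields
$$\kappa^{-2}\sum_ip(\xi_i)^2\le n\gamma^2\sum_it_i^2+\Big(\int V\,d\mu-\underline V\Big).$$
Take the infimum over $\mu$ and let $\gamma\downarrow\Gamma$. ∎

**Theorem 3.1.** *Under (B1)–(B3), $\Gamma_q\le n\Gamma$. If the output is Euclidean, $\Gamma_q\le\sqrt n\,\Gamma$.*

*Proof.* Add the constant vectors $\pm\varepsilon e_1,\dots,\pm\varepsilon e_n$ to $\mathcal B$. By linearity and (5), the new gain satisfies $\Gamma_\varepsilon\le\Gamma+O(\varepsilon)$. For the enlarged set, let $\mathcal C$ be the convex cone generated by the pairs
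$$\big(\mathbb E(A\xi+tb)^{\otimes2}-\xi^{\otimes2},\ \ p(\xi)^2-n\kappa^2\Gamma_\varepsilon^2t^2\big).$$
The family $(0,1,\varepsilon e_i)$ gives $D=\varepsilon^2I$. By Lemma 3.1, every $(D,s)\in\mathcal C$ with $D\succ0$ has $s\le0$. Lemma 2.1 now gives a quadratic storage function at level $\sqrt n\,\kappa\,\Gamma_\varepsilon$. Let $\varepsilon\to0$. ∎

The separated test has a smaller possible advantage.

**Theorem 3.2.** *Under (B1)–(B3), $\Gamma_q\le\sqrt n\,\Gamma_s$. If the output is Euclidean, $\Gamma_q\le\Gamma_s$.*

*Proof.* Let $(V,\beta)$ satisfy (1)–(2) at level $\gamma$, and take $C$ from (4). Put $P_0=0$ and $P_{j+1}=C^TC+\beta\,\mathbb E[A^TP_jA]$. This sequence increases, and (1) gives $|x|_{P_j}^2\le V(x)$ by induction. Its limit $P$ is a fixed point with $|x|_P^2\le V(x)$.

By (2), $\frac\beta{\beta-1}\mathbb E|b|_P^2\le\gamma^2$ for all $b\in\mathcal B$. Therefore
$$\mathbb E|Ax+tb|_P^2\le\beta\,\mathbb E|Ax|_P^2+\tfrac\beta{\beta-1}t^2\,\mathbb E|b|_P^2\le|x|_P^2-|Cx|^2+\gamma^2t^2.\tag{10}$$
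So $\kappa^2|x|_P^2$ is a storage function at level $\kappa\gamma$. ∎

Without noise, Theorem 3.1 can be improved.

**Theorem 3.3.** *For noise-free systems satisfying (B1)–(B3), $\Gamma_q\le\kappa\sqrt{K_n}\,\Gamma$, with $\kappa$ as in (4) and $K_n$ as in Lemma 2.2.*

*Proof.* By (4), it suffices to treat $p(x)=|Cx|$. Appending the rows $\varepsilon I$ to $C$ changes $\Gamma$ by $O(\varepsilon)$ and does not decrease $\Gamma_q$. So we may assume $C^TC\succ0$.

Let $h(\lambda)=\sup_{b\in\mathcal B}b^T\lambda$. For a finitely supported sequence $y$ on $\mathbb Z$, define
$$\lambda_k(y)=\sum_{j>k}(A^T)^{j-k-1}C^Ty_j,\qquad M(y)=\sum_k\lambda_k(y)^{\otimes2}.$$
The response to a finitely supported disturbance $(t_kb_k)$ satisfies $\sum_jy_j^TCx_j=\sum_kt_kb_k^T\lambda_k(y)$. Optimizing over $t_k$ and $b_k$ gives
$$\sum_kh(\lambda_k(y))^2\le\Gamma^2\|y\|^2.\tag{11}$$

Take finitely many sequences $y^a$ and put $M=\sum_aM(y^a)$. With independent standard Gaussian variables $\zeta_{a,s}$, let
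$$y_j=N^{-1/2}\sum_a\sum_{s=1}^N\zeta_{a,s}\,y^a_{j-s}.$$
Its expected energy is $\sum_a\|y^a\|^2$. The vector $\sqrt N\lambda_k(y)$ is centered Gaussian with covariance $\sum_a\sum_{j=k-N}^{k-1}\lambda_j(y^a)^{\otimes2}$. This covariance tends to $M$ uniformly for $\sqrt N\le k\le N-\sqrt N$. Taking expectations in (11) and letting $N\to\infty$, we obtain
$$\mathbb Eh(\zeta)^2\le\Gamma^2\sum_a\|y^a\|^2,\qquad\zeta\sim N(0,M).\tag{12}$$

Now let $\mathcal C$ be the convex cone generated by all pairs
$$\big(M(y),\,-K_n\Gamma^2\|y\|^2\big)\qquad\text{and}\qquad\big(-\lambda^{\otimes2},\,h(\lambda)^2\big).$$
Unit impulses $y^a$ give an element with $D\succeq C^TC\succ0$. By (12) and Lemma 2.2, $D\succ0$ implies $s\le0$. Lemma 2.1 gives $W\succeq0$ with
$$h(\lambda)\le|W^{1/2}\lambda|,\qquad\sum_k|W^{1/2}\lambda_k(y)|^2\le K_n\Gamma^2\|y\|^2.$$

The second inequality says that the linear system $(A,W^{1/2},C)$ has gain at most $\sqrt{K_n}\,\Gamma$. By the linear bounded real lemma [3], it has a quadratic storage function at every larger level. The first inequality says that each $b\in\mathcal B$ equals $W^{1/2}e$ with $|e|\le1$. So the same function satisfies (6). ∎

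## 4. $H_\infty$ control for systems with linear drift

Consider
$$x_{k+1}=A(\omega_k)x_k+F(\omega_k)u_k+g(\theta_k,\omega_k)v_k,\qquad|z_k|^2=p(x_k)^2+|u_k|^2.\tag{13}$$
Here $A$ and $F$ are square integrable and (B2)–(B3) hold. Stability of $A$ is not required.

The design in [1, Theorem 4.2] looks for a possibly nonlinear feedback $u=\alpha(x)$ whose closed loop satisfies (1)–(2).

**Theorem 4.1.** *If this design certifies the level $\gamma$ for (13), then some linear feedback $u=Kx$ has gain at most $\sqrt n\,\gamma$. If $p$ is Euclidean, some linear feedback has gain at most $\gamma$.*

*Proof.* With $C$ from (4), start from $P_0=0$ and define
$$|x|_{P_{j+1}}^2=\min_u\big\{|Cx|^2+|u|^2+\beta\,\mathbb E|Ax+Fu|_{P_j}^2\big\}.$$
The sequence increases. Substituting $u=\alpha(x)$ and using (1) gives $|x|_{P_j}^2\le V(x)$ by induction. The limit $P$ is a fixed point, and its minimizer is a linear function $Kx$.

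The estimate (10) now holds with $A+FK$ in place of $A$ and $|Cx|^2+|Kx|^2$ in place of $|Cx|^2$. Multiplying it by $\kappa^2$ proves the claim. ∎

Example 5.4 shows that the order $\sqrt n$ cannot be reduced.

## 5. Extremal examples

### Example 5.1. Attaining the factors $\sqrt n$ and $n$

For $0<a<1$, consider
$$x_{k+1}=a\operatorname{diag}\big(\rho_1(\omega_k),\dots,\rho_n(\omega_k)\big)x_k+\theta_kv_k,\qquad\theta_k\in\{-1,1\}^n,\tag{14}$$
with scalar $v_k$ and $p(x)=|x|_1$. Suppose that, for some $c,\eta\in(0,1]$,
$$\mathbb E\rho_i^2=1,\qquad\mathbb E|\rho_i\rho_j|\le1-\eta\quad(i\ne j),\qquad\mathbb E\rho_i\ge c.\tag{15}$$
Write $R=\operatorname{diag}(\rho_i)$. Expanding the squares gives
$$\mathbb E|Rx|^2=|x|^2,\qquad\mathbb E|Rx|_1^2\le(1-\eta)|x|_1^2+\eta|x|^2\le|x|_1^2.\tag{16}$$
So the noise preserves mean energy but tends to concentrate it in a single coordinate. Second moments do not record this effect.

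*The true gain.* Put
$$V_0(x)=\frac{|x|^2}{1-a^2}+\frac{|x|_1^2}{\eta},\qquad Q=\frac1{1-a^2}+\frac n\eta.$$
From (16) and $|\mathbb E\rho_i|\le1$,
$$\mathbb E|aRx+t\theta|^2\le a^2|x|^2+2|t||x|_1+nt^2,$$
$$\mathbb E|aRx+t\theta|_1^2\le(1-\eta)|x|_1^2+\eta|x|^2+2n|t||x|_1+n^2t^2.$$
Consequently,
$$\mathbb EV_0(aRx+t\theta)-V_0(x)\le-|x|_1^2+2Q|t||x|_1+nQt^2\le-\tfrac12|x|_1^2+(2Q^2+nQ)t^2.$$
Thus $2V_0$ is a convex storage function at level $2Q+n/2$, and
$$\Gamma\le\frac1{1-a}+\frac{4n}{\eta}.\tag{17}$$
The last condition of (15) was not used here.

*The separated test.* Take $\beta=1/a$ and $V(x)=|x|^2/(1-a)+|x|_1^2/\eta$. By (16),
$$\beta^{-1}\mathbb EV(\beta aRx)=a\,\mathbb EV(Rx)\le V(x)-|x|_1^2,$$
which is (1). Condition (2) then gives
$$\Gamma_s^2\le\frac1{1-a}\Big(\frac n{1-a}+\frac{n^2}\eta\Big).\tag{18}$$

*Quadratic functions.* Take the family $(\xi,t,b)=(\theta,(1-a)/c,\theta)$, where $\theta$ ranges over $\{-1,1\}^n$. Then $\sum\theta^{\otimes2}=2^nI$, and the successors have second-moment matrix $2^n\operatorname{diag}\mathbb E(a\rho_i+t)^2$. Since $\mathbb E(a\rho_i+t)^2\ge(a+ct)^2=1$, the family is balanced. By (7),
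$$\Gamma_q\ge\frac{cn}{1-a}.\tag{19}$$

For the output $p(x)=|x|$, the bounds (17) and (18) remain valid, and (19) holds with $\sqrt n$ in place of $n$.

**Theorem 5.1.** *For every $n$, all four constants in Theorems 3.1 and 3.2 are best possible. This remains true for drifts $A_0+\omega A_1$ with diagonal $A_0,A_1$, for any prescribed law of a scalar noise with $\mathbb E\omega=0$ and $\mathbb E\omega^2=1$. Along one sequence of such systems with output $|x|_1$,*
$$\Gamma_s/\Gamma\to\sqrt n,\qquad\Gamma_q/\Gamma\to n.$$

*Proof.* Take $\phi>0$ so small that $\mathbb P(\omega>\tan\phi)>0$. Choose distinct $\phi_i\in(0,\phi)$ and put $\rho_i=\cos\phi_i+\omega\sin\phi_i$.

On the event $\{\omega>\tan\phi\}$, the $\rho_i$ are positive and distinct. Hence $\mathbb E(|\rho_i|-|\rho_j|)^2>0$ for $i\ne j$. So (15) holds with $c=\cos\phi$ and some $\eta>0$.

Let $a\uparrow1$ and then $\phi\downarrow0$. By (17)–(19) and Theorems 3.1–3.2, $(1-a)(\Gamma,\Gamma_s,\Gamma_q)$ tends to $(1,\sqrt n,n)$. For the Euclidean output it tends to $(1,\sqrt n,\sqrt n)$. ∎

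**Remark 5.1.** The choice $\theta_k=\operatorname{sgn}x_k$ turns (14) into a system of the form studied in [1]. It satisfies the convexity and boundedness assumptions $(A_1)$ and $(A_2)$ of that paper. Bounds (17) and (18) still hold. So does (19), since its proof uses the channel $\theta$ only at the state $x=\theta$.

### Example 5.2. Equal moments and different gains

Let the $\rho_i$ in (14) be independent copies of a variable $\rho$ with $\mathbb E\rho^2=1$. Apply $\theta_k=\operatorname{sgn}x_k$ and $v_k=1$ on a long interval. Each coordinate then satisfies
$$|x^{(i)}_{k+1}|=\big|a\rho_i|x^{(i)}_k|+1\big|\ge a|\rho_i||x^{(i)}_k|+\operatorname{sgn}\rho_i.$$
Take expectations, use Jensen's inequality, and let the length of the interval tend to infinity. This gives
$$\Gamma\ge\frac{n\,\mathbb E\operatorname{sgn}\rho}{1-a\,\mathbb E|\rho|}.\tag{20}$$

**Theorem 5.2.** *For every $n$ and $\varepsilon>0$, there are two systems (14) with output $|x|_1$ such that:*

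1. *their drift matrices have finite and equal joint moments of all orders;*
2. *their gains differ by a factor greater than $n-\varepsilon$.*

*With the Euclidean output, the same holds with $\sqrt n-\varepsilon$.*

*Proof.* Fix $c\in(0,1)$. Let $\mu_0$ be the law on $\{-1,1\}$ with mean $c$. Let $\mu_0'$ give mass $c^2$ to $1/c$ and the rest to $0$. The differences $\Delta_j=\int t^j\,d(\mu_0'-\mu_0)$ vanish for $j=0,1,2$. We correct the higher moments by the classical construction used in Borel's lemma.

Let $\psi$ be a real Schwartz function whose Fourier transform equals $1$ near $0$. Put $\psi_j=(-1)^j\psi^{(j)}/j!$, so that $\int t^l\psi_j(t)\,dt=\mathbf 1\{l=j\}$. Define the signed measure
$$\nu(dt)=\sum_{j\ge3}\Delta_jR_j^{-j-1}\psi_j(t/R_j)\,dt.$$
The $l$th absolute moment of the $j$th term is a constant times $R_j^{l-j}$. Given $\delta>0$, choose $R_j$ so large that this is at most $\delta2^{-j}$ for all $l<j$. Then all absolute moments of $\nu$ are finite, its moments are the $\Delta_j$, and $\int(1+t^2)\,d|\nu|\le\delta$.

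The positive measures $\mu_0+\nu^+$ and $\mu_0'+\nu^-$ therefore have equal mass and equal moments. Normalize them, and dilate both by the factor that makes their second moment $1$. Let $\rho$ and $\rho'$ have the resulting laws. As $\delta\to0$,
$$\mathbb E|\rho|\to1,\qquad\mathbb E\operatorname{sgn}\rho\to c,\qquad\mathbb E|\rho'|\to c.$$

For the system built from $\rho$, the right side of (20) tends to $cn/(1-a)$. For the system built from $\rho'$, (17) holds with $\eta=1-c$ once $\delta$ is small. Let $\delta\to0$, then $a\uparrow1$, then $c\uparrow1$. The Euclidean case follows from $|x|_1/\sqrt n\le|x|\le|x|_1$. ∎

**Remark 5.2.** A valid test that uses only moments of the noise must return the same bound for these two systems. The quadratic test uses moments of order at most two. By Theorem 3.1, it already has the best possible worst-case ratio among all such tests.

### Example 5.3. Systems without noise

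Let $n=2\ell$ and identify $\mathbb R^n$ with $\mathbb C^\ell$. Let $U=\operatorname{diag}(e^{\mathrm i\phi_1},\dots,e^{\mathrm i\phi_\ell})$, where $\phi_1,\dots,\phi_\ell,2\pi$ are rationally independent. Take $A=aU$ with $0<a<1$.

Let $\mathcal B=\{\pm f_j,\pm\mathrm if_j\}$, where the $f_j$ form the orthonormal Fourier basis. Up to signs, this is a real orthonormal basis whose complex coordinates all have modulus $\ell^{-1/2}$. Put $h(\lambda)=\max_{b\in\mathcal B}b^T\lambda$. We use the two outputs $p(x)=|x|$ and $p(x)=h(Ux)$.

The family $(U^Tb,\,1-a,\,b)$, $b\in\mathcal B$, has successors $b$ and is balanced. For both outputs, (7) gives $\Gamma_q\ge1/(1-a)$.

To bound $\Gamma$, multiply the complex coordinates of a unit vector by independent uniform phases, and call the result $\tilde\lambda$. Since $\mathbb Ee^{s\cos\phi}\le e^{s^2/4}$, we have $\mathbb Ee^{s\,b^T\tilde\lambda}\le e^{s^2/(2n)}$. Hence
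$$\mathbb P\big(h(\tilde\lambda)^2>r\big)\le2ne^{-nr/2},\qquad\mathbb Eh(\tilde\lambda)^2\le\frac{2\ln(2n)+2}{n}.$$
Put $\delta_n^2=(2\ln(2n)+3)/n$. By Weyl's equidistribution theorem and equicontinuity on the sphere, there is an $N$, independent of $a$, such that
$$\sum_{k=0}^{N-1}h(U^{\pm k}\lambda)^2\le\delta_n^2N|\lambda|^2\qquad\text{for all }\lambda.\tag{21}$$

Let $\tau_j^2$ be the disturbance energy on $[jN,(j+1)N)$. Pairing the state with a unit vector and using (21), we get
$$|x_{(j+1)N}|\le a^N|x_{jN}|+\delta_n\sqrt N\,\tau_j.$$
Therefore $(\sum_j|x_{jN}|^2)^{1/2}\le\delta_n\sqrt N\,\|v\|/(1-a^N)$.

For $0\le r<N$ we have $p(x_{jN+r})\le p(U^rx_{jN})+\sqrt N\tau_j$. Summing over the windows gives
$$\Gamma\le\frac{\delta_nN}{1-a^N}+N$$
for the Euclidean output. For the second output, another use of (21) replaces $\delta_n$ by $\delta_n^2$.

Let $a\uparrow1$. For odd $n$, add an unused coordinate. Together with Theorem 3.3, this proves the following.

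**Theorem 5.3.** *Over noise-free $n$-state systems satisfying (B1)–(B3) with Euclidean output,*
$$\sup\Gamma_q/\Gamma=(1+o(1))\sqrt{\frac n{2\ln n}}.$$
*With seminorm outputs, the supremum lies between $(1-o(1))\,n/(2\ln n)$ and $(1+o(1))\,n/\sqrt{2\ln n}$.*

### Example 5.4. Nonlinear feedback

It is known that nonlinear feedback can outperform linear feedback under non-Euclidean criteria [13]. To obtain the order in Theorem 4.1, we use Kashin's theorem [14] in dual form. It provides an absolute constant $L$ and, for every $\ell$, an orthogonal matrix $U$ such that every $y\in\mathbb R^\ell$ can be written as
$$y=y'+Uy'',\qquad|y'|_\infty,\ |y''|_\infty\le L|y|/\sqrt\ell.$$

Take $n=3\ell$, $x=(x^1,x^2,x^3)$, $p(x)=|(x^2,x^3)|_\infty$, and
$$x^1_{k+1}=v_k,\qquad x^2_{k+1}=x^1_k-\sqrt\ell\,Uu_k,\qquad x^3_{k+1}=\sqrt\ell\,u_k.$$
Among these decompositions of $y=x^1$, choose the one of least Euclidean norm, and set $\alpha(x)=y''/\sqrt\ell$. Then $|\alpha(x)|$ and the value of $p$ at the undisturbed successor are both at most $L|x^1|/\sqrt\ell$. So (1)–(2) holds for the closed loop with
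$$\beta=2,\qquad V(x)=p(x)^2+3L^2|x^1|^2/\ell,\qquad\gamma=L\sqrt{6/\ell}.$$

Now take any causal linear controller, and apply the single impulse $v_0=y$. Then $\sqrt\ell\,u_1=Ty$ for some matrix $T$, and $x_2=(0,(I-UT)y,Ty)$. One of $I-UT$ and $T$ has Frobenius norm at least $\sqrt\ell/2$, and hence a row of length at least $1/2$. So the gain is at least $1/2$.

Every linear controller is therefore worse than the certified nonlinear one by a factor of at least $\sqrt n/(6\sqrt2L)$.

### Example 5.5. The cost of computing the convex bound

**Theorem 5.4.** *Approximating $\Gamma$ within any constant factor is NP-hard. This holds even for noise-free systems with integer data, nilpotent $A$, Euclidean output and an explicitly listed finite set $\mathcal B$.*

*Proof.* A Label Cover instance is a biregular bipartite graph with sides $X,Y$, together with a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. Its value is the largest fraction of edges on which a labelling $\alpha$ satisfies $\pi_{uv}(\alpha_u)=\alpha_v$. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish value $1$ from value at most $\delta$ [15, 16]. We use the collision value of [17] and a tuple construction similar to that of [18].

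Let $d_X,d_Y$ be the degrees and put $\Lambda=d_Xd_Y/|X|$. In $\mathbb R^{Y\times\Sigma'}$, set
$$b_{u,\alpha}=\sum_{v\sim u}e_{v,\pi_{uv}(\alpha)},\qquad\varphi_y(u)=\max_\alpha|y^Tb_{u,\alpha}|\quad(|y|=1).$$
We need three facts, where $u$ is uniform on $X$.

- By Cauchy–Schwarz, $\mathbb E\varphi_y(u)^2\le\Lambda$.
- If the value is $1$, let $y$ be the normalized indicator of the labels on $Y$ in a satisfying labelling. Then $y^Tb_{u,\alpha_u}=d_X/\sqrt{|Y|}=\sqrt\Lambda$ for every $u$.
- If the value is at most $\delta$, then $(\mathbb E\varphi_y(u))^2\le\delta\Lambda$.

For the third fact, choose maximizing labels $\alpha_u$. Let $N_v(\alpha')$ count the neighbours of $v$ whose labels project to $\alpha'$. Then
$$\Big(\sum_u\varphi_y(u)\Big)^2\le\sum_{v,\alpha'}N_v(\alpha')^2\le d_Y\sum_v\max_{\alpha'}N_v(\alpha')\le\delta\,d_Xd_Y|X|.$$

Let $r=\lceil1/\delta\rceil$, and number the tuples $(u_1,\dots,u_r)\in X^r$ by $j=1,\dots,J$. For the $j$th tuple, let $\mathcal B_j$ consist of all vectors $\pm\sum_{i=1}^rb_{u_i,\alpha_i}$.

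The system is a shift register with $J$ cells in $\mathbb R^{Y\times\Sigma'}$, and its output is the last cell. A channel adds an element of $\mathcal B_j$ to cell $j$, for one $j$. For fixed $\delta$, this description has polynomial size.

Each output value is a sum $\sum_jt_jb_j$ with $b_j\in\mathcal B_j$. Every such sum can be produced, and different output values use disjoint sets of input times. Hence
$$\Gamma^2=\max_{|y|=1}\sum_{j=1}^J\max_{b\in\mathcal B_j}(y^Tb)^2.$$
If the value is $1$, this is at least $Jr^2\Lambda$. If the value is at most $\delta$, independence of $u_1,\dots,u_r$ bounds it by $J(r\Lambda+r^2\delta\Lambda)\le2\delta Jr^2\Lambda$. Since $\delta$ is arbitrary, the theorem follows. ∎

## 6. Conclusions

We considered stable linear stochastic drift, seminorm outputs and arbitrarily varying bounded channels. In this class, convex storage functions improve on quadratic ones by at most a factor $n$, and the separated test of [1] by at most $\sqrt n$. Both constants are sharp along the same family of systems. Recovering the true gain requires information about the noise beyond its moments, and is NP-hard even up to a constant factor.

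We have not determined the exact order for noise-free systems with non-Euclidean output. There our two bounds differ by a factor $\sqrt{2\ln n}$.
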